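# On Removing the Reuse Bias in Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When one replay buffer is used both to choose a policy and to evaluate it by importance sampling (IS), the evaluation is generally biased. Ying et al. (2023) call this the Reuse Bias and reduce it by regularizing the learner. In this paper, we ask whether a good learner must have any Reuse Bias at all. The answer depends on the sign of the returns. If returns take both signs, the bias is unavoidable, and for a rate-optimal learner it can be as large as the regret. If returns lie in $[0,1]$, it can be removed without changing the estimator. For $N$ policies, $m$ trajectories and weights bounded by $C$, a suitable switch between two empirical maximizers has regret $O(\sqrt{C\log N/m})$ and absolute Reuse Bias at most $4C/m$. Under a mild randomization condition on the behavior policy, we then construct a learner whose Reuse Bias is **exactly zero in every MDP and for every buffer size**, and whose regret remains optimal in $N$ and $m$. Finally, we give an explicit rate-optimal learner whose in-sample estimate satisfies the tail bound of a fixed policy, up to constants and with no dependence on $N$.

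## 1 Introduction

Off-policy reinforcement learning compares policies by reweighting the trajectories in a replay buffer. The IS estimate is unbiased for each fixed policy, but the policy of interest is usually chosen from the same buffer. Ying et al. (2023) name the resulting estimation error the *Reuse Error*, and its expectation the *Reuse Bias*. They prove that the bias is positive, outside degenerate cases, both for the maximizer of the estimate and for one small policy-gradient step. Their method, BIRIS, keeps the estimator and penalizes the learner for moving away from the behavior policy.

This treats the Reuse Bias as a property of the learner, and it suggests a trade-off. A learner that ignores the buffer has no bias and makes no progress, while one that follows the buffer makes progress and acquires bias. An unbiased estimate can of course be obtained from held-out data, but that leaves open whether the trade-off is real. We ask:

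> Can an algorithm learn at the optimal rate while the ordinary IS estimate on its whole buffer, training data included, stays exactly unbiased in every MDP?

We show that it can when returns lie in $[0,1]$, the range assumed in the error bound of Ying et al. Subtracting a baseline from the returns leaves the ranking of policies unchanged, but it changes how a learner reacts to a single trajectory. With baseline $0$, seeing a trajectory can only raise its contribution to the IS estimate. With baseline $1$, seeing it can only lower that contribution. The difficulty is to balance the two effects in all MDPs at once, since any data used to set the balance create further bias.

Our contributions are as follows. Here $N$ is the number of policies, $m$ is the buffer size, $C$ bounds the importance weights, and $\rho=\sqrt{C\log(2N)/m}$.

- We prove that a data-dependent switch between the two baselines has regret at most $4\rho$ and absolute Reuse Bias at most $4C/m$ (Theorem 4). The general bounds we know for rate-optimal learners are of order $\sqrt{\log N/m}$.
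- Our main result removes the remaining bias exactly, at an additional regret of order $m^{-1/2}$ that does not depend on $N$ (Theorem 5). The restriction to returns of one sign is necessary (Corollary 6).
- We also remove $N$ from the Reuse Error. The baseline-$1$ maximizer satisfies an upper tail bound with no complexity term (Theorem 3), and an explicit mixture of the two maximizers satisfies a two-sided bound (Theorem 7).

## 2 Related Work

**Evaluation after Optimization.** Overestimation after selection is known as the optimizer's curse (Smith and Winkler, 2006). Uniform and PAC-Bayes bounds control it at the price of a complexity term (Kitagawa and Tetenov, 2018; Gabbianelli et al., 2024). For the Reuse Error, Ying et al. (2023) give the uniform bound $C\sqrt{\log(2N/\delta)/(2m)}$. They also give a class-free bound, which does not vanish with $m$ unless the learned policy approaches the behavior policy.

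Other work corrects the estimator or the inference (Andrews et al., 2024; Gupta et al., 2024), including when it is a reward model that reuses the data (Jain et al., 2026). Two works that change the learner are closer to ours. Bastani et al. (2025) optimize for significance in a later evaluation, which still uses held-out data. Portugaly and Pfeiffer (2018) make the decision for each logged unit independent of that unit's own action and outcome. Their estimate is unbiased for these out-of-bag decisions on the logged units, whereas ours concerns the expected return of the output policy.

**Baselines in Off-Policy Learning.** Swaminathan and Joachims (2015) observed that an IS learner seeks or avoids the logged actions according to the sign of the feedback, and called this propensity overfitting. Joachims et al. (2018) counter it by translating the feedback, and Jeunen and Gupta (2026) study baselines for variance reduction. We start from the observation of Swaminathan and Joachims. To our knowledge, it was not known that the two directions of overfitting can be made to cancel in every MDP.

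## 3 Preliminary

We consider finite-horizon MDPs with possibly random rewards. Policies may depend on the time step. Unless stated otherwise, the return $R(\tau)$ of a trajectory lies in $[0,1]$. The buffer $\mathcal B=(\tau_1,\dots,\tau_m)$ consists of independent trajectories of a known behavior policy $\hat\pi$. We write $P$ for their law and $Ph=\mathbb E_{\tau\sim P}h(\tau)$.

The hypothesis set $\mathcal H$ contains $N$ policies. Each takes only actions that $\hat\pi$ can take, and has weight
$$w_\pi(\tau)=\prod_t\frac{\pi(a_t\mid s_t)}{\hat\pi(a_t\mid s_t)}\le C .$$
Hence $Pw_\pi=1$, $Pw_\pi^2\le C$ and $C\ge1$. With $f_\pi=w_\pi R$, the expected return and its IS estimate are
$$J(\pi)=Pf_\pi,\qquad \hat J_{\mathcal B}(\pi)=\frac1m\sum_{i=1}^m f_\pi(\tau_i).$$
Both extend linearly to mixtures, which draw one policy at the start of an episode. Let $\pi^*$ maximize $J$ over $\mathcal H$, and let $J^*=J(\pi^*)$.

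An algorithm $\mathcal O$ may be randomized. It knows $\hat\pi$, $\mathcal H$, $C$ and $m$, but not the MDP.

**Definition 1 (Reuse Error and Reuse Bias; Ying et al., 2023).**
$$\epsilon_{\rm RE}(\mathcal O,\mathcal B)=\hat J_{\mathcal B}(\mathcal O(\mathcal B))-J(\mathcal O(\mathcal B)),\qquad \epsilon_{\rm RB}(\mathcal O)=\mathbb E\,\epsilon_{\rm RE}(\mathcal O,\mathcal B).$$

The regret is $\mathrm{Reg}(\mathcal O)=J^*-\mathbb EJ(\mathcal O(\mathcal B))$.

Our running example is the *two-action problem*. It has horizon one, $d$ states, actions $\pm1$ and a uniform behavior policy. Its hypothesis set consists of the $2^d$ deterministic policies, so $C=2$.

## 4 The Sign of the Reuse Bias

In this section, we first show that the expected trade-off holds for returns of both signs. We then identify what changes for nonnegative returns.

### 4.1 Returns of Both Signs

**Theorem 1 (Unavoidable Overestimation, Proof in Appendix A.1).** *Consider the two-action problem with returns in $\{-1,1\}$, and any algorithm $\mathcal O$, which may output stochastic policies.*

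*(a) Let $0<\varepsilon\le1/8$. If $\mathrm{Reg}(\mathcal O)\le\varepsilon$ in every such MDP, then in one of them*
$$\epsilon_{\rm RB}(\mathcal O)\ge\frac{d}{64\,m\varepsilon}.$$

*(b) If $m\ge d$, then $\mathrm{Reg}(\mathcal O)\ge\frac1{64}\sqrt{d/m}$ in some such MDP.*

Part (b) is the usual minimax bound (cf. Kitagawa and Tetenov, 2018). Mapping $R$ to $(1+R)/2$ halves the regret, so $\sqrt{\log N/m}$ is also the best possible general rate for returns in $[0,1]$. By part (a), a learner with this rate has worst-case Reuse Bias of the same order when returns are signed, however it is regularized.

The proof applies the linear posterior mean of Diaconis and Ylvisaker (1979) in the manner of fingerprinting lower bounds (Steinke and Ullman, 2017). We claim no novelty for this technique, and use the theorem to mark the limit of our positive results.

### 4.2 Nonnegative Returns

For a sample $\tau_{1:t}$, define the *return maximizer* and the *loss minimizer*
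$$\pi^+(\tau_{1:t})=\arg\max_{\pi\in\mathcal H}\sum_{i\le t}w_\pi(\tau_i)R(\tau_i),\qquad \pi^-(\tau_{1:t})=\arg\min_{\pi\in\mathcal H}\sum_{i\le t}w_\pi(\tau_i)\bigl(1-R(\tau_i)\bigr).$$
Ties go to the earliest policy in a fixed order. These are the empirical maximizers with baselines $0$ and $1$. Since $Pw_\pi=1$, both aim at $\pi^*$, and both have regret $O(\sqrt{C\log(2N)/t})$ (Lemma 8). However, they react to a new trajectory in opposite ways.

**Lemma 2 (Opposite Influence, Proof in Appendix A.2).** *For every sequence of trajectories,*
$$f_{\pi^+(\tau_{1:t})}(\tau_t)\ge f_{\pi^+(\tau_{1:t-1})}(\tau_t),\qquad f_{\pi^-(\tau_{1:t})}(\tau_t)\le f_{\pi^-(\tau_{1:t-1})}(\tau_t).$$

The first inequality is the familiar comparison of consecutive leaders (cf. Kalai and Vempala, 2005). The second needs $R\ge0$.

### 4.3 High Probability Bound for the Loss Minimizer

The second inequality has a counterpart for tails.

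**Theorem 3 (Overestimation without a Complexity Term, Proof in Appendix A.3).** *Let $\delta\in(0,1)$, $L=\log(e\sqrt m/\delta)$ and $m\ge CL$. With probability at least $1-\delta$,*
$$\hat J_{\mathcal B}(\pi^-(\mathcal B))-J(\pi^-(\mathcal B))\le2\sqrt{CL/m}.$$

The loss minimizer can therefore be trained on the whole buffer, over an arbitrarily large finite class, and the same buffer certifies a lower bound on its return. The proof replaces the union bound by a coupling under which $N$ events become disjoint.

## 5 Methodology

We now combine the two learners. We first reduce the Reuse Bias to $O(1/m)$, then remove it exactly, and finally treat the Reuse Error.

### 5.1 Switching between the Baselines

**Definition 2 (Switching Algorithm).** Let $1\le n\le m/2$. A switching algorithm is specified by symmetric functions $\lambda_t$ of $t$ trajectories, with values in $[0,1]$, for $n<t\le2n$. It draws $T\in\{n+1,\dots,2n\}$ with $\Pr(T=t)\propto1/t$. It then outputs $\pi^+(\tau_{1:T})$ with probability $\lambda_T(\tau_{1:T})$, and $\pi^-(\tau_{1:T})$ otherwise.

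The algorithm reads all returns and weights rounded down to multiples of $1/(8m)$, so each $\lambda_t$ is a finite table. The quantities $J$ and $\hat J_{\mathcal B}$ are not rounded.

**Theorem 4 (Reuse Bias of Order $1/m$, Proof in Appendix A.4).** *There are a switching algorithm $\mathcal O_n$ and a function $G$ of $2n+1$ trajectories, neither depending on the MDP, such that $|G|\le4C$ everywhere and, in every MDP,*
$$m\,\epsilon_{\rm RB}(\mathcal O_n)=\mathbb E_{P^{2n+1}}G,\qquad \mathrm{Reg}(\mathcal O_n)\le\frac83\sqrt{\frac{C\log(2N)}{n+1}}.$$
*In particular, for $n=\lfloor m/2\rfloor$,*
$$|\epsilon_{\rm RB}(\mathcal O_n)|\le\frac{4C}m,\qquad \mathrm{Reg}(\mathcal O_n)\le4\sqrt{\frac{C\log(2N)}m}.$$

The proof is by duality. An adversary chooses a signed exchangeable measure on buffers. We respond with $\pi^-$ where its marginal is positive and with $\pi^+$ where it is negative. By Lemma 2, the adversary gains only when adding a trajectory changes this sign. The mass of these sign changes telescopes over $t$ to a constant, whatever the size of $\mathcal H$.

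### 5.2 An Algorithm with Zero Reuse Bias

To cancel the remainder, we need a way to add a controlled amount of bias.

**Definition 3 (Probe Pair).** For $\kappa>0$, policies $\pi^\uparrow,\pi^\downarrow\in\mathcal H$ form a $\kappa$-probe pair if $\xi=(w_{\pi^\uparrow}-w_{\pi^\downarrow})/2$ satisfies $\kappa\le\xi^2\le1$ on every trajectory.

In the two-action problem, the two constant policies form a $1$-probe pair. More generally, suppose that the action set is finite and that $\hat\pi$ gives no first action probability above $2/3$. At each initial state there is then a set of actions with probability $p\in[1/3,1/2]$. Put $\xi=1$ on this set and $\xi=-p/(1-p)$ off it. The policies that play $(1\pm\xi)\hat\pi$ at the first step and $\hat\pi$ afterwards form a $\frac14$-probe pair. Adding them to $\mathcal H$ replaces $N$ by at most $N+2$ and $C$ by $\max(C,2)$.

Put $v=\xi^2R\in[0,1]$. A majority vote between the probes adds a bias equal to a chosen coefficient times the unknown number $x=Pv$. We cannot divide by $x$. Instead, we arrange that every other source of bias is also a multiple of $x$, using coins of mean $x$ in the spirit of a Bernoulli factory (Keane and O'Brien, 1994).

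**Algorithm $\mathcal O_{\rm zero}$.** If $m\le8$, output a fixed policy. Otherwise set
$$n=\Bigl\lfloor\frac{m-2}7\Bigr\rfloor,\qquad \ell=(2n+1)\binom{2n}n4^{-n},\qquad k=1+\Bigl\lfloor\frac\ell{4C}\Bigr\rfloor,$$
and use four disjoint blocks of the buffer.

1. **Learn** ($2n$ trajectories). Run $\mathcal O_n$ to obtain $\tilde\pi$. Put $F=f_{\tilde\pi}-(f_{\pi^\uparrow}+f_{\pi^\downarrow})/2$.
2. **Audit** ($2n+1$ trajectories). Evaluate the function $G$ of Theorem 4 on this block.
3. **Vote** ($2n+1$ trajectories). For each trajectory, independently draw a sign with mean $\xi(\tau_i)$. Let $V\in\{-1,1\}$ be the majority sign.
4. **Gate** ($k$ trajectories, written $\tau'_1,\dots,\tau'_k$). Draw $K$ uniformly from $\{1,\dots,k\}$. Independently mark each $i\le K$ with probability $v(\tau'_i)$, and let $Y$ be the number of marks.
5. **Output.** If $Y\ge2$, output $\tilde\pi$. Otherwise output $\pi^\uparrow$ with probability $(1-qV)/2$, and $\pi^\downarrow$ with the remaining probability. Here $q=0$ unless $Y=1$. If $Y=1$ and $I$ is the marked index, then
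$$q=\frac1\ell\Bigl[(k-K)\,G+\sum_{j\le K}\bigl(F(\tau'_I)-F(\tau'_j)\bigr)\Bigr].\tag{1}$$

The first term of (1) cancels the bias of the learner, and the second cancels the bias of the gate. The gate asks for two marks so that both its passing probability and the derivative of that probability are multiples of $x$.

**Theorem 5 (Zero Reuse Bias, Proof in Appendix A.5).** *Suppose that $\mathcal H$ contains a $\kappa$-probe pair. For every $m\ge1$ and every MDP with returns in $[0,1]$,*
$$\epsilon_{\rm RB}(\mathcal O_{\rm zero})=0,\qquad \mathrm{Reg}(\mathcal O_{\rm zero})\le8\sqrt{\frac{C\log(2N)}m}+\frac{23\,C^2}{\kappa\sqrt m}.$$
*A mirrored algorithm has the same guarantees for returns in $[-1,0]$.*

For fixed $C$ and $\kappa$, this is the optimal rate of Theorem 1(b). Rescaling the returns in Theorems 1 and 5 gives a dichotomy.

**Corollary 6.** *Consider all MDPs of the two-action problem with returns in $[r_0,r_1]$, where $r_0<r_1$. There are algorithms with zero Reuse Bias in all of them, and worst-case regret tending to zero, if and only if $r_0r_1\ge0$.*

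This is consistent with the invariance of regret under translation. Adding a constant $c$ to the returns changes the Reuse Error by $c\,(\frac1m\sum_iw_\pi(\tau_i)-1)$, and the learner can influence this term.

### 5.3 Controlling the Reuse Error

Zero bias allows errors of opposite signs to cancel across buffers. To make the error small on each typical buffer, we mix the two policies.

**Algorithm $\mathcal O_{\rm mix}$.** Draw $T_0\sim\mathrm{Poisson}(m/4)$ and set $T=\min(T_0,\lfloor m/2\rfloor)$. Output a mixture of $\pi^+(\tau_{1:T})$ and $\pi^-(\tau_{1:T})$ that minimizes $|D(\pi)|$, where
$$D(\pi)=\sum_{i\le T}f_\pi(\tau_i)-\frac T{m-T}\sum_{T<i\le m}f_\pi(\tau_i).$$

**Theorem 7 (Reuse Error of a Fixed Policy, Proof in Appendix A.6).** *In every MDP, $\mathrm{Reg}(\mathcal O_{\rm mix})\le10\sqrt{C\log(2N)/m}$. Moreover, for every $\delta\in(0,1)$ with $m\ge16C\log(8/\delta)$, with probability at least $1-\delta$,*
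$$|\epsilon_{\rm RE}(\mathcal O_{\rm mix},\mathcal B)|\le8\sqrt{\frac{C\log(8/\delta)}m}.$$

This algorithm needs only two empirical maximizations. Its error bound vanishes with $m$, and contains neither $N$ nor a divergence between the learned policy and the behavior policy. By Theorem 1(a), no rate-optimal learner has such a guarantee for signed returns.

## 6 Conclusion

For returns of one sign, the Reuse Bias is not a necessary cost of learning. It can be made $O(C/m)$ for any finite hypothesis set, and exactly zero given a probe pair, while the regret stays optimal in $N$ and $m$. For returns of both signs, it is unavoidable.

Our results assume bounded weights and a single behavior policy. The tables of Theorem 4 come from a finite but very large linear program, so Theorems 4 and 5 are existence results rather than practical methods. We do not know whether the term $C^2/(\kappa\sqrt m)$ can be removed, or whether one algorithm can satisfy Theorems 5 and 7 together.

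## A Proof of Theorems

### A.1 Proof of Theorem 1

For $\phi\in\mathbb R^d$, put
$$A(\phi)=\log\sum_s\cosh\phi_s,\qquad p_s=e^{-A}\cosh\phi_s,\qquad \theta_s=\partial_sA=p_s\tanh\phi_s.$$
Let the state $s$, the action $a$ and a sign $y$ have joint probability $\frac14e^{\phi_sy-A}$, and set $R=ay$. The action is uniform and independent of $(s,y)$, so this defines an MDP of the two-action problem.

A policy with mean actions $u\in[-1,1]^d$ has weight $1+u_sa$. With $S_s=\sum_i\mathbf 1\{s_i=s\}y_i$, we have
$$J(u)=\langle u,\theta\rangle,\qquad J^*=\|\theta\|_1,\qquad \hat J_{\mathcal B}(u)=\frac1m\sum_ia_iy_i+\frac{\langle u,S\rangle}m .$$

Give $\phi$ the prior density $\mu\propto e^{-\alpha A}$, where $\alpha\ge d$. In this proof, expectations include the prior. The posterior density is proportional to $e^{\langle\phi,S\rangle-(m+\alpha)A}$. Both densities decay exponentially, because $A\ge\|\phi\|_\infty-\log2$ and $\|S\|_1\le m$. The gradient of the posterior density therefore integrates to zero, which gives $\mathbb E[\theta\mid\mathcal B]=S/(m+\alpha)$. Hence the output $u$ of any algorithm satisfies
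$$\mathbb EJ(u)=\frac{\mathbb E\langle u,S\rangle}{m+\alpha},\qquad \mathbb E\,\epsilon_{\rm RB}=\frac\alpha m\,\mathbb EJ(u).\tag{2}$$

We next bound $\mathbb EJ^*$ from below. Let $t=\mathbb E|\phi_1|$. Integration by parts gives $\alpha\,\mathbb E[\phi_s\theta_s]=1$. Both $p_s$ and $\phi_s\tanh\phi_s$ are ordered like $|\phi_s|$. Chebyshev's sum inequality, the bound $\tanh z\ge z/(1+z)$ for $z\ge0$, and Jensen's inequality yield
$$\frac d\alpha=\mathbb E\sum_sp_s\phi_s\tanh\phi_s\ge\mathbb E[\phi_1\tanh\phi_1]\ge\frac{t^2}{1+t}.$$
As $d/\alpha\le1$, this forces $t<2$, and then $t\le2\sqrt{d/\alpha}$.

Let $M$ be the supremum of the marginal density of $\phi_1$. Then $t\ge1/(4M)$ and $\alpha\,\mathbb E|\theta_1|=\int|\partial_1\mu|\ge2M$. Therefore
$$\mathbb EJ^*\ge\frac d{2\alpha t}\ge\frac14\sqrt{d/\alpha}.\tag{3}$$

For (a), take $\alpha=d/(64\varepsilon^2)$. By (3), $\mathbb EJ(u)\ge2\varepsilon-\varepsilon$. By (2), the average Reuse Bias is at least $d/(64m\varepsilon)$.

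For (b), take $\alpha=63m$. Integration by parts gives $\alpha\,\mathbb E\theta_s^2=\mathbb E[p_s-\theta_s^2]\le1/d$, so $\mathbb ES_s^2\le m/d+m^2/(\alpha d)$. By (2),
$$\mathbb EJ(u)\le\frac{\mathbb E\|S\|_1}{m+\alpha}\le\sqrt{\frac d\alpha}\sqrt{\frac m{m+\alpha}}=\frac18\sqrt{\frac d\alpha}.$$
By (3), the average regret is at least $\frac18\sqrt{d/\alpha}\ge\frac1{64}\sqrt{d/m}$. ∎

### A.2 Proof of Lemma 2 and a Regret Bound

Fix a baseline $b\in\{0,1\}$. Let $\pi$ and $\pi'$ be the maximizers of $\sum_iw(\tau_i)(R(\tau_i)-b)$ on $\tau_{1:t}$ and $\tau_{1:t-1}$, respectively. Adding their optimality inequalities gives
$$\bigl(R(\tau_t)-b\bigr)\bigl(w_\pi(\tau_t)-w_{\pi'}(\tau_t)\bigr)\ge0 .$$
For $b=0$, this is the first claim. For $b=1$ and $R(\tau_t)<1$, it gives $w_\pi(\tau_t)\le w_{\pi'}(\tau_t)$, and we multiply by $R(\tau_t)\ge0$. For $b=1$ and $R(\tau_t)=1$, the two objectives coincide, so $\pi=\pi'$. ∎

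The argument uses no property of $P$, so it also applies to rounded data.

**Lemma 8.** *For $b\in\{0,1\}$, let $\pi_b\in\mathcal H$ maximize $\frac1t\sum_{i\le t}w_\pi(\tau_i)(R(\tau_i)-b)$ to within $C/(2t)$. Then*
$$\mathbb E\max_b\,[J^*-J(\pi_b)]\le\tfrac83\sqrt{C\log(2N)/t}.$$

*Proof.* We use Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2). It states that for $M$ functions with $|h|\le C$ and $Ph^2\le\sigma^2$,
$$\mathbb E\max_h\frac1t\sum_{i\le t}\bigl(h(\tau_i)-Ph\bigr)\le\sqrt{\frac{2\sigma^2\log M}t}+\frac{C\log M}{3t}.$$
Apply it to the $2N$ functions $h=(w_\pi-w_{\pi^*})(R-b)$. They satisfy $Ph=J(\pi)-J^*$ and $Ph^2\le2C$. For the pair $(\pi_b,b)$, the empirical mean of $h$ is at least $-C/(2t)$.

With $z=C\log(2N)/t$, the expectation in the lemma is thus at most $2\sqrt z+z/3+C/(2t)\le2\sqrt z+4z/3$. This proves the claim when $\sqrt z\le1/2$. Otherwise the claimed bound exceeds $1$. ∎

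### A.3 Proof of Theorem 3

**Lemma 9.** *Let $\mathcal D$ consist of a $\mathrm{Poisson}(\nu)$ number of independent trajectories, and put $S(\pi)=\sum_{\tau\in\mathcal D}f_\pi(\tau)$. For $\beta>0$, define*
$$\Lambda_\pi=\exp\bigl(\beta S(\pi)-\nu P(e^{\beta f_\pi}-1)\bigr).$$
*Then $\mathbb E\,\Lambda_{\pi^-(\mathcal D)}\le1$.*

*Proof.* Take one Poisson process of pairs $(\tau,y)$, with $y\in[0,e^{\beta C}]$ and intensity $\nu P\otimes dy$. Let $\mathcal D_\pi$ be the sample formed by the points with $y\le e^{\beta f_\pi(\tau)}$. It is a Poisson sample with intensity $\nu e^{\beta f_\pi}P$, so its law has density $\Lambda_\pi$ with respect to the law of $\mathcal D$. Thus
$$\mathbb E\,\Lambda_{\pi^-(\mathcal D)}=\sum_\pi\mathbb E\bigl[\Lambda_\pi\mathbf 1\{\pi^-(\mathcal D)=\pi\}\bigr]=\sum_\pi\Pr\bigl(\pi^-(\mathcal D_\pi)=\pi\bigr).$$

It suffices to show that these events are disjoint. Let $\pi$ precede $\pi'$ in the tie-breaking order, and let $\Delta(\cdot)$ be the sum of $(w_\pi-w_{\pi'})(1-R)$ over a sample.

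A point that belongs to $\mathcal D_\pi$ but not to $\mathcal D_{\pi'}$ has $f_\pi>f_{\pi'}$. Since $R\ge0$, it has $w_\pi>w_{\pi'}$, so its contribution to $\Delta$ is nonnegative. Likewise, a point that belongs to $\mathcal D_{\pi'}$ but not to $\mathcal D_\pi$ contributes nonpositively. Hence $\Delta(\mathcal D_\pi)\ge\Delta(\mathcal D_{\pi'})$. If both events occurred, we would have $\Delta(\mathcal D_\pi)\le0<\Delta(\mathcal D_{\pi'})$, a contradiction. ∎

We have $e^z\le1+z+z^2$ for $|z|\le1$. So every $h$ with $|h|\le C$ and $Ph^2\le C$ satisfies
$$P(e^{\beta h}-1)\le\beta Ph+\beta^2C\qquad\text{for }0<\beta\le1/C.\tag{4}$$
Suppose that $\nu\ge CL$, and take $\beta=\sqrt{L/(\nu C)}$. Lemma 9, (4) and Markov's inequality give, for $\pi^-=\pi^-(\mathcal D)$,
$$\Pr\bigl(S(\pi^-)-\nu J(\pi^-)>2\sqrt{\nu CL}\bigr)\le e^{-L}.\tag{5}$$
Now set $\nu=m$ and condition on $|\mathcal D|=m$. This event has probability $e^{-m}m^m/m!\ge1/(e\sqrt m)$, and given it, $\mathcal D$ has the law of $\mathcal B$. The failure probability is therefore at most $e\sqrt m\,e^{-L}=\delta$. ∎

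### A.4 Proof of Theorem 4

**Step 1: A finite game.** Let $\mathcal Z$ be the finite set of grid points $z=(R,(w_\pi)_\pi)$ in $[0,1]\times[0,C]^N$, and write $f_\pi(z)=w_\pi R$. Put $c_n=\sum_{t=n+1}^{2n}1/t\ge1/2$. For symmetric tables $\lambda=(\lambda_t)$, define
$$U_t(z_{1:t};z)=\lambda_t(z_{1:t})f_{\pi^+(z_{1:t})}(z)+\bigl(1-\lambda_t(z_{1:t})\bigr)f_{\pi^-(z_{1:t})}(z)\in[0,C],$$
$$g_\lambda(z_{1:2n+1})=\frac1{c_n}\sum_{t=n+1}^{2n}\bigl[U_t(z_{1:t};z_t)-U_t(z_{1:t};z_{t+1})\bigr].\tag{6}$$
Let $\bar g_\lambda$ be the average of $g_\lambda$ over all permutations of its arguments. We claim that $\|\bar g_\lambda\|_\infty\le3C$ for some $\lambda$.

Let $\Psi$ be the set of symmetric functions $\psi:\mathcal Z^{2n+1}\to\mathbb R$ with $\sum|\psi|\le1$. Then $\|\bar g_\lambda\|_\infty=\max_{\psi\in\Psi}\sum\psi g_\lambda$, the maximum being attained by plus or minus the uniform distribution on a permutation orbit.

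The payoff $\sum\psi g_\lambda$ is affine in each of $\lambda$ and $\psi$. Both range over compact convex sets of finite dimension. By von Neumann's minimax theorem, it suffices to find, for each $\psi\in\Psi$, tables $\lambda$ with $\sum\psi g_\lambda\le3C$.

**Step 2: The response to $\psi$.** Let $\psi_t$ be the marginal of $\psi$ on the first $t$ coordinates. It is symmetric, and $a_t=\sum|\psi_t|\le1$. Let $s_t=1$ where $\psi_t\ge0$, and $s_t=-1$ elsewhere. Choose
$$\lambda_t=\mathbf 1\{s_t=-1\},$$
and use the same formula to define $U_n$. Put
$$d_t(z_{1:t})=U_t(z_{1:t};z_t)-U_{t-1}(z_{1:t-1};z_t)\in[-C,C].$$
Shifting the index of the second term in (6) gives
$$c_ng_\lambda=\sum_{t=n+1}^{2n}d_t+\bigl[U_n(z_{1:n};z_{n+1})-U_{2n}(z_{1:2n};z_{2n+1})\bigr].$$
The bracket lies in $[-C,C]$, so its sum against $\psi$ is at most $C$.

If $s_t(z_{1:t})=s_{t-1}(z_{1:t-1})$, both terms of $d_t$ use the same baseline, and Lemma 2 gives $\psi_td_t\le0$. For the other sequences, note that $\sum\psi_ts_{t-1}=\sum\psi_{t-1}s_{t-1}=a_{t-1}$. Therefore
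$$a_t-a_{t-1}=\sum\psi_t\,(s_t-s_{t-1})=2\sum_{s_t\ne s_{t-1}}|\psi_t| .$$
It follows that $\sum\psi\,d_t=\sum\psi_td_t\le\frac C2(a_t-a_{t-1})$. Summing over $t$, we obtain
$$\sum\psi g_\lambda\le\frac1{c_n}\Bigl[\frac C2(a_{2n}-a_n)+C\Bigr]\le3C .$$
This proves the claim. Fix tables with $\|\bar g_\lambda\|_\infty\le3C$, and let $\mathcal O_n$ be the corresponding algorithm.

**Step 3: The bias.** Define $g'$ on trajectories by (6), with one change. The tables and the two policies are still computed from rounded data, but $f_\pi$ is evaluated on the unrounded trajectory after the semicolon. Let $G$ be the symmetrization of $g'$.

Rounding changes $w_\pi(R-b)$ by at most $(C+1)/(8m)\le C/(4m)$, for $b\in\{0,1\}$. Formula (6) has $2n$ terms, so $|g'-g_\lambda|\le2\cdot2n\cdot C/(4m)\le C$. Hence $|G|\le4C$.

Given $T=t$, trajectories after the $t$-th are independent of the output and contribute no bias. The first $t$ contribute equally, by symmetry. Since $\Pr(T=t)=1/(tc_n)$,
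$$m\,\epsilon_{\rm RB}(\mathcal O_n)=\sum_{t=n+1}^{2n}\frac1{tc_n}\;t\;\mathbb E\bigl[U_t(\tau_{1:t};\tau_t)-U_t(\tau_{1:t};\tau_{t+1})\bigr]=\mathbb Eg'=\mathbb EG,$$
where $\tau_{2n+1}$ is an additional independent trajectory if $2n=m$.

**Step 4: The regret.** The two policies maximize their unrounded average objectives to within $C/(2m)$. The output is one of them, and $T\ge n+1$. Lemma 8 gives the regret bound. For $n=\lfloor m/2\rfloor$, use $n+1\ge m/2$ and $\frac83\sqrt2<4$. ∎

### A.5 Proof of Theorem 5

For $m\le8$, a fixed policy has zero bias and the regret bound exceeds $1$. Let $m\ge9$, so that $n\ge1$ and $n+1\ge m/8$.

**The algorithm is well defined.** From $\frac1{2\sqrt n}\le\binom{2n}n4^{-n}\le\frac12$, we get $\sqrt{n+1}\le\ell\le n+\frac12$. Hence $k\le n$, and the blocks use at most $7n+2\le m$ trajectories. Since $|G|\le4C$ and $|F|\le C$,
$$|q|\le\frac{4C(k-K)+2C(K-1)}\ell\le\frac{4C(k-1)}\ell\le1 .$$

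**Decomposition.** For a possibly random function $h$, put $W(h)=\sum_{i\le m}(h(\tau_i)-Ph)$. Averaged over the final coin, the function $f_\pi$ of the output policy equals
$$\tfrac12(f_{\pi^\uparrow}+f_{\pi^\downarrow})+\mathbf 1\{Y\ge2\}F-qV\xi R .$$
The first term is a fixed function and contributes no bias. Therefore
$$m\,\epsilon_{\rm RB}(\mathcal O_{\rm zero})=\mathbb E\bigl[\mathbf 1\{Y\ge2\}W(F)\bigr]-\mathbb E\bigl[qV\,W(\xi R)\bigr].\tag{7}$$
We use the notation
$$x=Pv,\qquad p_j=jx(1-x)^{j-1},\qquad r_j=j(j-1)(1-x)^{j-2},\qquad c=\mathbb E\,\mathrm{Cov}_P(v,F),$$
with $p_0=r_1=0$. The expectation defining $c$ is over $\tilde\pi$. Note that $p_j$ is the probability of exactly one mark in $j$ trials.

**The first term of (7).** The learning block is independent of $Y$. By Theorem 4, it contributes $\Pr(Y\ge2)\,\mathbb EG$. The second mark occurs at trial $j+1$ with probability $xp_j$, so
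$$\Pr(Y\ge2)=\frac1k\sum_{i=1}^k\sum_{j<i}xp_j=x\,\mathbb E[(k-K)p_K].$$

For the gate block, condition on $K$ and $\tilde\pi$. For $i\le K$,
$$\Pr(Y\ge2\mid\tau'_i)=\Pr\bigl(\mathrm{Bin}(K-1,x)\ge2\bigr)+v(\tau'_i)\,p_{K-1}.$$
These $K$ trajectories thus contribute $Kp_{K-1}\mathrm{Cov}_P(v,F)=x\,r_K\,\mathrm{Cov}_P(v,F)$. Given $K$, all trajectories not yet counted are independent of $(Y,F)$ and contribute zero. Hence
$$\mathbb E\bigl[\mathbf 1\{Y\ge2\}W(F)\bigr]=x\Bigl(\mathbb E[(k-K)p_K]\,\mathbb EG+c\,\mathbb Er_K\Bigr).\tag{8}$$

**The second term of (7).** We have $P\xi=0$ in every MDP, so the signs in the vote are independent and fair. Thus $\mathbb EV=0$. Also, $V$ is independent of $q$ and the other trajectories jointly, so only the vote block contributes.

A sign decides the majority exactly when the other $2n$ signs are tied. For a trajectory $\tau_i$ of the vote block, this gives $\mathbb E[V\mid\tau_i]=\binom{2n}n4^{-n}\xi(\tau_i)$. Summing over the block,
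$$\mathbb E\bigl[qV\,W(\xi R)\bigr]=\ell\,P(\xi^2R)\,\mathbb Eq=x\,\ell\,\mathbb Eq.\tag{9}$$

It remains to compute $\ell\,\mathbb Eq$ from (1). The audit block is independent of the gate, so the first term of (1) gives $\mathbb E[(k-K)p_K]\,\mathbb EG$.

For the second term, condition on $K$ and $\tilde\pi$. There are $K(K-1)$ ordered pairs consisting of a marked index and a different index, and the other $K-2$ indices must be unmarked. With $\tau,\tau'$ independent from $P$, the conditional expectation is
$$r_K\,\mathbb E\bigl[v(\tau)(1-v(\tau'))(F(\tau)-F(\tau'))\bigr]=r_K\bigl[(1-x)P(vF)-x\bigl(PF-P(vF)\bigr)\bigr]=r_K\,\mathrm{Cov}_P(v,F).$$
Thus $\ell\,\mathbb Eq$ equals the expression in parentheses in (8). By (7)–(9), the Reuse Bias is zero.

**The regret.** The output is $\tilde\pi$ unless $Y\le1$, and returns are nonnegative. Hence
$$\mathrm{Reg}(\mathcal O_{\rm zero})\le\mathrm{Reg}(\mathcal O_n)+J^*\Pr(Y\le1).$$
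By Theorem 4 and $n+1\ge m/8$, the first term is at most $8\sqrt{C\log(2N)/m}$.

For the second term, $J^*\le C\cdot PR\le Cx/\kappa$, so it vanishes if $x=0$. If $x>0$, the waiting time for the second mark has mean $2/x$, and therefore
$$\Pr(Y\le1)=\frac1k\sum_{j=1}^k\Pr\bigl(\mathrm{Bin}(j,x)\le1\bigr)\le\frac2{kx}.$$
Using $k\ge\ell/(4C)$ and $\ell\ge\sqrt{m/8}$, we obtain
$$J^*\Pr(Y\le1)\le\frac{2C}{\kappa k}\le\frac{8\sqrt8\,C^2}{\kappa\sqrt m}\le\frac{23\,C^2}{\kappa\sqrt m}.$$

**Returns in $[-1,0]$.** Define $\pi^-$ with baseline $-1$. If $R(\tau_t)>-1$, the argument of A.2 gives $w_\pi(\tau_t)\ge w_{\pi'}(\tau_t)$, and multiplying by $R(\tau_t)\le0$ gives the second inequality of Lemma 2. If $R(\tau_t)=-1$, the objective is unchanged. Lemma 8 and Theorem 4 then hold with the same proofs, now with $U_t\in[-C,0]$.

In $\mathcal O_{\rm zero}$, take $v=\xi^2|R|$ and replace $V$ by $-V$. This preserves (7)–(9). Each probe has regret at most $C\cdot P|R|\le Cx/\kappa$, so the regret bound is also unchanged. ∎

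### A.6 Proof of Theorem 7

**The regret.** Given $T$, Lemma 8 bounds the regret of any mixture of the two policies by $\frac83\sqrt{2C\log(2N)/(T+1)}$. This also holds for $T=0$, where the bound exceeds $1$. Moreover,
$$\mathbb E\frac1{T+1}\le\mathbb E\frac1{T_0+1}+\frac2m\le\frac6m .$$
Jensen's inequality and $\frac83\sqrt{12}<10$ give the claim.

**The error.** Put $L=\log(8/\delta)$, $\nu=m/4$ and $u=\sqrt{mCL}\le m/4$. Extend the buffer to an infinite independent sequence, and let $S(\pi)=\sum_{i\le T_0}f_\pi(\tau_i)$.

We use (5), together with the ordinary Poisson Chernoff bound obtained from (4) for $h=-f_{\pi^*}$ and $h=\pm1$. With probability at least $1-4e^{-L}$,
$$S(\pi^-(\tau_{1:T_0}))-\nu J(\pi^-(\tau_{1:T_0}))\le u,\qquad S(\pi^*)-\nu J^*\ge-u,\qquad |T_0-\nu|\le u.\tag{10}$$
On this event $T_0\le m/2$, so $T=T_0$.

Write $\pi^\pm=\pi^\pm(\tau_{1:T})$, and define
$$X(\pi)=\sum_{i\le T}\bigl(f_\pi(\tau_i)-J(\pi)\bigr),\qquad Z(\pi)=\sum_{T<i\le m}\bigl(f_\pi(\tau_i)-J(\pi)\bigr).$$
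On the event (10), we have $X(\pi^-)\le2u$. We also have $X(\pi^+)\ge X(\pi^*)\ge-2u$, because $\pi^+$ maximizes the empirical sum and $\pi^*$ maximizes $J$.

Given $T$ and $\tau_{1:T}$, the remaining trajectories are independent of $\pi^\pm$. By (4) and Chernoff's bound with $\beta=\sqrt{L/(mC)}$, both $|Z(\pi^+)|$ and $|Z(\pi^-)|$ are at most $2u$, except with probability $4e^{-L}$. The same bound then holds for all their mixtures.

Suppose that all these events hold, which happens with probability at least $1-\delta$. Since $D=X-\frac T{m-T}Z$ and $T\le m/2$, we have $D(\pi^-)\le4u$ and $D(\pi^+)\ge-4u$. Some mixture therefore has $|D|\le4u$, and so does the output $\pi$. Finally,
$$m\,|\epsilon_{\rm RE}|=|X(\pi)+Z(\pi)|=\Bigl|D(\pi)+\frac m{m-T}Z(\pi)\Bigr|\le8u .$$
Dividing by $m$ proves the theorem. ∎
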